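# A square-root law for the GADI method and its optimal parameters for convection-diffusion Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the optimal parameters of the general alternating-direction implicit (GADI) method depend on the order $n$ of a Sylvester equation with tridiagonal Toeplitz convection-diffusion coefficients. This dependence was previously fitted by Gaussian process regression. We fix the cell Péclet numbers $r_1\ge r_2>0$ and the tolerance $\varepsilon$, take the worst case over right-hand sides, and let $n\to\infty$. The optimal stationary shift is of order $n^{-1/2}$ and the optimal iteration count is of order $\sqrt{n\log(1/\varepsilon)}$. We find both constants. When $r_1\ne r_2$, a vanishingly small relaxation lowers this count by a factor that can be arbitrarily large. With varying parameters, real shifts need $(1+o(1))k_0$ steps, where $k_0^2=2r_1r_2^2\,n\log(1/\varepsilon)/(r_1^2+r_2^2)$, and two distinct shifts suffice. Complex shifts reduce the count to $(2/\pi+o(1))k_0$, even when all eigenvalues are real. In the spectral norm no further reduction is possible.

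## 1. Introduction

Centered differences for a convection-diffusion problem with constant wind on a square lead to the Sylvester equation

$$AX+XB=C, \tag{1.1}$$

with $n\times n$ coefficients

$$A=\mathrm{Tridiag}(-1+r_1,2,-1-r_1)+\delta I,\qquad B=\mathrm{Tridiag}(-1+r_2,2,-1-r_2)+\delta I .$$

Here $r_1\ge r_2>0$ are the cell Péclet numbers and $0\le\delta=O(n^{-2})$. The choice $r_1=r_2$, $\delta=100/(n+1)^2$ is a standard test for splitting methods [1, 7]. We ask which function of $n$ the best GADI parameters follow, and how many steps they need.

### 1.1. Background

The ADI method goes back to Peaceman and Rachford [9]. Jiang, Su, and Zhang [7] added a relaxation parameter $\omega$ to the shift $\alpha$ and called the resulting Sylvester solver GADI-AB. Having no theory for its parameters, they learned the map $n\mapsto\alpha$ by Gaussian process regression (GPR). Zhang and Xun [16] later gave a low-rank version, with parameters based on eigenvalues and singular values.

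For nonsymmetric problems, Starke optimized ADI shifts over sets containing the spectra [12] or the fields of values [13]. The second approach remains in use for convection-diffusion [17]. Such estimates also bound the singular values of the solution [5, 10], and dilation theory extends them to some nonnormal coefficients [6]. Beckermann and Gryson [4] explained superlinear ADI convergence through the distribution of eigenvalues. Baker, Embree, and Sabino [3] showed that the usual bounds can miss the effect of nonnormality. One of their numerical examples is, up to scaling, the Jordan block obtained from (1.1) when $r_1=r_2=1$ and $\delta=0$.

### 1.2. Challenges

The first difficulty is that $A$ and $B$ are far from normal [11, 14]. Take $r_1=r_2=1$. The shift $\alpha=2+\delta$ makes the spectral radius of the unrelaxed iteration zero, but we shall see that it is a poor choice. The field of values is a disc at distance of order $n^{-2}$ from the imaginary axis. The solution of Zolotarev's problem for two discs (see [8]) then suggests a shift of order $1/n$ and certifies order $n\log(1/\varepsilon)$ steps. Neither prediction has the optimal order. Pseudospectral bounds [3] are more flexible, but to our knowledge no sharp count has been derived from them for this problem.

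The second difficulty concerns relaxation. The bound of [7] on the relaxed spectral radius only worsens as $\omega$ grows, and their eigenvalue comparison says nothing about the nonnormal transient.

The third difficulty is to decide how much can be gained by changing the parameters at every step. This requires lower bounds valid for all parameter sequences.

### 1.3. Contribution

All results below are for fixed $r_1,r_2,\varepsilon$ and $n\to\infty$, with exact linear solves and the worst right-hand side.

- We compute the limit of the norm of the stationary error operator (Theorem 2.5). It gives the optimal parameters and iteration count (Theorem 3.1). For $r_1=r_2=r$, their formulas change at $r=1/\sqrt2$.
- We show that relaxation forces the two directions to oscillate at matching frequencies (Theorem 2.4). When $r_1\ne r_2$, this improves the optimal stationary count even as $\omega\to0$, by a factor that is unbounded over $r_1,r_2$.
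- We determine the optimal count over all real parameter sequences (Theorem 3.3) and, in the spectral norm, over all complex ones (Theorem 3.6). Their ratio tends to $\pi/2$. The proof also gives an exact Gaussian profile for the singular values of one solution with a rank-one right-hand side.

The order $\sqrt n$ has a simple explanation. One step moves a slow wave by order $1/\alpha$ grid points, so it leaves the grid after order $n\alpha$ steps. A fast wave is damped to $\varepsilon$ in order $\log(1/\varepsilon)/\alpha$ steps. The optimal shift balances the two.

### 1.4. Organization and Notations

Section 2 estimates the error operator. Section 3 optimizes the parameters. Section 4 compares the formulas with published experiments, and Section 5 concludes. The longer proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|_u$ denotes any unitarily invariant matrix norm, such as the Frobenius norm, and also the norm it induces on linear maps of matrices. Put $y_+=\max\{y,0\}$ and

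$$h=n^{-1/2},\qquad L=\log(1/\varepsilon),\qquad c_\alpha(z)=\frac{\alpha-z}{\alpha+z},$$

where $0<\varepsilon<1$. The constants of the problem are

$$t_i=\frac1{2r_i},\qquad d_i=t_i^2,\qquad m_i=\min\{d_i,\tfrac14\},$$

$$D=d_1+d_2,\qquad M=m_1+m_2,\qquad q=\frac MD,\qquad \kappa_0=\sqrt{\frac{t_1L}{D}} .$$

Thus $t_1\le t_2$, $0<q\le1$, and $k_0=\kappa_0\sqrt n$. We drop the index $i$ in statements about one coefficient.

## 2. Algorithm framework

### 2.1. The GADI-AB scheme and its error operator

One step of the scheme of [7] is

$$\begin{aligned}(\alpha I+A)X^{(j+\frac12)}&=X^{(j)}(\alpha I-B)+C,\\ X^{(j+1)}(\alpha I+B)&=X^{(j)}\big(B-(1-\omega)\alpha I\big)+(2-\omega)\alpha X^{(j+\frac12)} .\end{aligned}$$

With $\nu=1-\omega/2$, it acts on the error by

$$E\mapsto(1-\nu)E+\nu\,c_\alpha(A)\,E\,c_\alpha(B). \tag{2.1}$$

A *schedule* is a list $(\alpha_j,\omega_j)_{j=1}^k$. It is *real* if $\alpha_j>0$ and $0\le\omega_j<2$, and *stationary* if it is real and constant. A *complex* schedule may use any complex parameters for which the steps are defined.

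Let $\mathcal F$ be the product of the maps (2.1). It commutes with $X\mapsto AX+XB$. For $X^{(0)}=0$, therefore, $\|\mathcal F\|_u$ is both the worst relative error and the worst relative residual over all $C$.

Reversing the order of the rows of $X$ and $C$ changes no norm. We may thus assume

$$A=K_1+\delta I,\qquad B^T=K_2+\delta I,\qquad K=\mathrm{Tridiag}(-1-r,2,-1+r).$$

The symbol of $K$ is $a(\theta)=2-2\cos\theta+2ir\sin\theta$, $|\theta|\le\pi$. It satisfies $|a(\theta)|\ge\mathrm{const}\,|\theta|$ and

$$a(\theta)=\frac{i\theta}{t}+\theta^2+O(\theta^3),\qquad \operatorname{Re}\frac1{a(\theta)}=\frac1{2(1-\cos\theta)+2r^2(1+\cos\theta)} . \tag{2.2}$$

The last expression has infimum $m$ and tends to $d$ as $\theta\to0$. Extending a vector $w$ by zero and using Parseval's identity gives

$$\operatorname{Re}w^*Kw=\sum_{j=1}^{n+1}|w_j-w_{j-1}|^2\ge m\|Kw\|^2 .$$

Hence $I-2mK$ is a contraction. Von Neumann's inequality [15] says that a rational function of a contraction has norm at most its maximum modulus on the closed unit disc. It yields

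$$\|f(K)\|\le\max_{z\in\Delta}|f(z)|,\qquad \Delta=\{z:\operatorname{Re}z\ge m|z|^2\}, \tag{2.3}$$

for rational $f$ without poles in $\Delta$. In particular, $\|f(K+\delta I)\|$ is at most the supremum of $|f|$ on the right half-plane.

### 2.2. Shift profiles

**Definition 2.1.** A *profile* consists of numbers $p_1,\dots,p_S$ with positive real parts and weights $\kappa_1,\dots,\kappa_S>0$. The number $p_1$ is real, and nonreal numbers occur in conjugate pairs of equal weight. Its *delay* is the even function

$$\tau(\xi)=\sum_s\kappa_s\frac{2\operatorname{Re}p_s}{|p_s+i\xi|^2},\qquad\text{and we put}\qquad\mu=\lim_{\xi\to\infty}\xi^2\tau(\xi)=2\sum_s\kappa_s\operatorname{Re}p_s .$$

Shifts $\alpha_s$ and integers $J_s$, depending on $n$, *realize* the profile if $\alpha_s/h\to p_s$ and $J_sh\to\kappa_s$. We require real shifts for real $p_s$, and conjugate shifts with equal exponents for conjugate pairs.

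The next two lemmas make the following picture precise. A wave of frequency $h\xi$ leaves the grid if $\tau(\xi)>t$, and otherwise it is damped by $e^{-d\xi^2\tau(\xi)}$. Wave packets and group delay are familiar tools for nonnormal matrices [14]. What we need here are estimates that lose no constant factor.

**Lemma 2.2.** Let $\alpha_s,J_s$ realize a profile. Let $V$ be a fixed rational function without poles in the closed unit disc, and put $W(\xi)=|V(c_{p_1}(i\xi))|$. Then $f=V(c_{\alpha_1})\prod_sc_{\alpha_s}^{J_s}$ satisfies

$$\limsup\|f(K+\delta I)\|\le\Lambda(W):=\max\Big\{\sup_{\tau(\xi)\le t}W(\xi)e^{-d\xi^2\tau(\xi)},\ W(\infty)e^{-m\mu}\Big\}.$$

*Proof.* See Appendix A.2. ∎

**Lemma 2.3.** Consider real schedules with $k=O(\sqrt n)$. Put $p_j=\alpha_j/h$, $f=\prod_jc_{\alpha_j}$, and

$$\tau_n(\xi)=h\sum_{j=1}^k\nu_j\frac{2p_j}{p_j^2+\xi^2}.$$

(i) Fix $\xi>0$ and suppose $\tau_n(\xi)\to\tau$. If $\tau<t_1$, then $\liminf\|\mathcal F\|_u\ge e^{-D\xi^2\tau}$. If all $\omega_j=0$ and $\tau<t_i$, then $\liminf\|f(K_i+\delta I)\|\ge e^{-d_i\xi^2\tau}$.

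(ii) Suppose the schedules are stationary, $\alpha=O(h)$, and $2\nu k\alpha\to\mu$. Then $\liminf\|\mathcal F\|_u\ge e^{-M\mu}$. If $\omega=0$, then $\liminf\|f(K_i+\delta I)\|\ge e^{-m_i\mu}$.

*Proof.* See Appendix A.3. ∎

### 2.3. The effect of relaxation

Without relaxation, $\|\mathcal F\|_u=\|f(A)\|\,\|f(B)\|$, so each side may choose its own worst frequency. Relaxation removes this freedom. The proof starts from the classical binomial estimate for averaged contractions (see [2]) and uses it to move a weight from one side of the error to the other.

**Theorem 2.4.** Let a schedule use $\alpha_1$ for $k_1=O(\sqrt n)$ steps with relaxation $\omega\in(0,2)$, and each $\alpha_s$, $s\ge2$, for $J_s$ unrelaxed steps. Suppose that $\omega k_1\to\infty$ and that these data, with $J_1=\lfloor\nu k_1\rfloor$, realize a profile. Then

$$\limsup\|\mathcal F\|_u\le\max\Big\{\sup_{\tau(\xi)\le t_1}e^{-D\xi^2\tau(\xi)},\ e^{-M\mu}\Big\}. \tag{2.4}$$

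*Proof.* Write $c=c_{\alpha_1}$, $\Phi E=c(A)Ec(B)$, and $f_J=c^J\prod_{s\ge2}c_{\alpha_s}^{J_s}$. Then

$$\mathcal FE=\sum_Jw_J\,f_J(A)Ef_J(B),$$

where $w$ is the binomial distribution with parameters $k_1,\nu$. It is unimodal and its variance tends to infinity. Since $|f_J|\le1$ on the right half-plane,

$$\|\Phi\mathcal F-\mathcal F\|_u\le\sum_J|w_J-w_{J-1}|=2\max_Jw_J\to0 .$$

Fix a polynomial $U(z)=\sum_{j=0}^Pu_jz^j$ without zeros in the closed unit disc. Put $V_1(z)=z^PU(1/z)$ and $V_2(z)=z^P/U(z)$. For $Y=\mathcal FE$ with $\|E\|_u=1$,

$$V_1(c(A))\,Y\,c(B)^P-Y\,U(c(B))=\sum_{j=0}^Pu_j\,(\Phi^{P-j}Y-Y)\,c(B)^j=o(1)$$

uniformly in $E$. Multiplying on the right by the uniformly bounded matrix $U(c(B))^{-1}$ gives

$$\|\mathcal F\|_u\le\sum_Jw_J\,\|V_1(c(A))f_J(A)\|\,\|V_2(c(B))f_J(B)\|+o(1).$$

All but $o(1)$ of the binomial mass lies in $|J-\nu k_1|\le k_1^{2/3}$. Lemma 2.2 applies to every sequence of $J$ in this range, and hence uniformly in it.

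By the Fejér–Riesz theorem, any positive continuous function on the unit circle is a uniform limit of moduli of such polynomials $U$. Thus, for every even positive continuous function $W$ on $\mathbb R\cup\{\infty\}$,

$$\limsup\|\mathcal F\|_u\le\Lambda_1(W)\,\Lambda_2(1/W),$$

where $\Lambda_i$ uses $t_i,d_i,m_i$. Let $\chi$ be an even, continuous, compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Choose

$$W(\xi)=\exp\big(-\xi^2\tau(\xi)\,[m_2+(d_2-m_2)\chi(\xi)]\big).$$

Then $\Lambda_2(1/W)\le1$, and

$$\Lambda_1(W)\le\max\Big\{\sup_{\tau(\xi)\le t_1}e^{-D\xi^2\tau(\xi)},\ \sup_{|\xi|\ge R}e^{-M\xi^2\tau(\xi)}\Big\}.$$

Letting $R\to\infty$ proves (2.4). ∎

**Theorem 2.5.** Consider stationary schedules with $kh\to\kappa>0$ and $\alpha/h\to p>0$, both limits finite. Define

$$G_0(\kappa,p)=\sum_{i=1}^2\min\{d_i(2\kappa p-t_ip^2)_+,\,2m_i\kappa p\},$$

$$G_1(\kappa,p)=\min\{D(2\kappa p-t_1p^2)_+,\,2M\kappa p\}.$$

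(i) If $\omega=0$, then $\|\mathcal F\|_u\to e^{-G_0(\kappa,p)}$.

(ii) If $\nu\to\nu_\infty>0$, then $\liminf\|\mathcal F\|_u\ge e^{-G_1(\nu_\infty\kappa,p)}$. If also $\omega\sqrt n\to\infty$, then $\|\mathcal F\|_u$ converges to this value.

*Proof.* For one shift $p$ of weight $\kappa'$ we have $\mu=2\kappa'p$ and $\xi^2\tau(\xi)=2\kappa'p-p^2\tau(\xi)$. Therefore

$$\inf_{\tau(\xi)\le t}\xi^2\tau(\xi)=\inf_{\xi>0,\ \tau(\xi)<t}\xi^2\tau(\xi)=(2\kappa'p-tp^2)_+ . \tag{2.5}$$

For (i), apply Lemma 2.2 with $V=1$ and Lemma 2.3 to each factor of $\|f(A)\|\,\|f(B)\|$. For (ii), take $\kappa'=\nu_\infty\kappa$ and apply Lemma 2.3 and Theorem 2.4. ∎

## 3. Parameter selection

Let $N_{\rm stat}$, $N_{\mathbb R}$, and $N_{\mathbb C}$ be the least lengths of stationary, real, and complex schedules with $\|\mathcal F\|_u\le\varepsilon$. Let $N_0$ be the least length of such a stationary schedule with $\omega=0$.

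### 3.1. Optimal stationary parameters

**Theorem 3.1.** Put

$$\kappa_*=\begin{cases}\kappa_0,&q\ge\frac12,\\[2pt] \dfrac{\kappa_0}{2\sqrt{q(1-q)}},&q<\frac12,\end{cases}\qquad p_*=\max\{1,2(1-q)\}\,\frac{\kappa_*}{t_1}.$$

(i) We have $N_{\rm stat}\sim\kappa_*\sqrt n$. Parameters that reach the tolerance in $(1+o(1))N_{\rm stat}$ steps must satisfy $\alpha\sqrt n\to p_*$ and $\omega\to0$. These two conditions are sufficient if also $\omega\sqrt n\to\infty$.

(ii) If $r_1=r_2$, one may instead take $\omega=0$. If $r_1>r_2$, then $N_0/N_{\rm stat}$ converges to a limit greater than 1. For $r_1>r_2\ge1$ this limit is at least

$$\sqrt{\frac{r_1^2+r_2^2}{r_2(r_1+r_2)}} .$$

*Proof.* The first entry in the minimum defining $G_1$ is active for $p\ge2(1-q)\kappa/t_1$, and the second is active below this value. Hence $G_1(\kappa,\cdot)$ has the unique maximizer $\max\{1,2(1-q)\}\kappa/t_1$, and

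$$\max_pG_1(\kappa,p)=L\,(\kappa/\kappa_*)^2 .$$

Since $G_1(\kappa,p_*)>L$ for $\kappa>\kappa_*$, Theorem 2.5(ii) gives the upper bound and the sufficiency in (i).

Conversely, suppose stationary schedules of length $O(\sqrt n)$ reach the tolerance. Pass to a subsequence with $kh\to\kappa$, $\nu\to\nu_\infty$, and $\alpha/h\to p\in[0,\infty]$. If $\nu_\infty\kappa=0$ or $p\in\{0,\infty\}$, then $\tau_n(1)\to0$. Lemma 2.3(i) then gives $\|\mathcal F\|_u\to1$, a contradiction. So Theorem 2.5(ii) applies and $G_1(\nu_\infty\kappa,p)\ge L$. This forces $\kappa\ge\kappa_*$, with equality only if $\nu_\infty=1$ and $p=p_*$.

Since $G_0(\kappa,\kappa p)=\kappa^2G_0(1,p)$, the same argument with Theorem 2.5(i) gives

$$N_0\sim\sqrt{nL/\max_pG_0(1,p)} .$$

We have $G_0\le G_1$, with equality when $r_1=r_2$. At its maximizer, $G_1$ equals $D(2\kappa p-t_1p^2)>0$. If $t_2>t_1$, then $G_0$ is strictly smaller there, so $\max G_0<\max G_1$.

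Finally, $\max_pG_0(1,p)\le d_1/t_1+d_2/t_2=t_1+t_2$. For $r_2\ge1$ we have $q=1$ and $\max_pG_1(1,p)=(t_1^2+t_2^2)/t_1$. The quotient gives the stated bound. ∎

**Corollary 3.2.** If $r_1=r_2=r$, then $\omega=0$ is asymptotically optimal, and the optimal stationary shift $\alpha_*$ and count satisfy

$$\alpha_*\sim2\sqrt{\frac{r^3L}{n}},\qquad N_{\rm stat}\sim\sqrt{rnL}\qquad\text{if } r\ge\frac1{\sqrt2},$$

$$\alpha_*\sim2\sqrt{\frac{r(1-r^2)L}{n}},\qquad N_{\rm stat}\sim\sqrt{\frac{nL}{4r(1-r^2)}}\qquad\text{if } r\le\frac1{\sqrt2}.$$

*Proof.* Here $q=\min\{1,r^2\}$ and $\kappa_0^2=rL$. ∎

**Remark.** The choice $\omega=n^{-1/4}$ is asymptotically optimal for all $r_1,r_2$. For $r_1=1$ and $r_2=0.1$, the two maxima in the proof are $0.5$ and $3.92$, so $N_0/N_{\rm stat}\to2.80$. This comparison is within GADI-AB, where both half-steps use the same shift.

### 3.2. Varying real parameters

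**Theorem 3.3.** We have $N_{\mathbb R}\sim\kappa_0\sqrt n$. For each $\kappa>\kappa_0$ and large $n$, a real schedule with two distinct shifts and at most $\kappa\sqrt n$ steps reaches the tolerance.

*Proof.* Suppose $kh\to\kappa<\kappa_0$, and choose $\xi$ with $\kappa/t_1<\xi<\kappa_0/t_1$. Since $2p/(p^2+\xi^2)\le1/\xi$ for all $p>0$, every limit point $\tau$ of $\tau_n(\xi)$ satisfies

$$\tau\le\kappa/\xi<t_1,\qquad D\xi^2\tau\le D\xi\kappa<L .$$

Lemma 2.3(i) shows that the tolerance is not reached.

For the upper bound, let $\kappa>\kappa_0$. Choose weights $\kappa_1>\kappa_0$ and $\kappa_2>0$ with sum less than $\kappa$. Take $p_1=\kappa_1/t_1$, and take $p_2$ so large that $2M\kappa_2p_2>L$. Then $M\mu>L$. The second shift only increases the delay, so (2.5) gives $D\xi^2\tau(\xi)\ge D\kappa_1^2/t_1>L$ whenever $\tau(\xi)\le t_1$. Now apply Theorem 2.4 with $\omega=n^{-1/4}$. ∎

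Thus, when $q\ge1/2$, varying the real parameters gains nothing to leading order.

### 3.3. Complex parameters

The lower bound uses the standard link between ADI and singular values [5, 10], which survives relaxation.

**Lemma 3.4.** If $C$ has rank one and $X^{(0)}=0$, every complex schedule has $\operatorname{rank}X^{(k)}\le k$.

*Proof.* Put $Q(z)=\prod_j(\alpha_j+z)$ and $F(x,y)=\prod_j\big(1-\nu_j+\nu_jc_{\alpha_j}(x)c_{\alpha_j}(y)\big)$. Since $F(x,-x)=1$,

$$1-F(x,y)=(x+y)\sum_{j<k}\frac{x^jR_j(y)}{Q(x)Q(y)}$$

for some polynomials $R_j$. Hence $X^{(k)}=\sum_{j<k}A^jQ(A)^{-1}CR_j(B)Q(B)^{-1}$. ∎

**Lemma 3.5.** There is a rank-one matrix $C$ for which the solution $X$ of (1.1) satisfies

$$\|X\|\le1,\qquad\liminf h\|X\|_F^2\ge\sqrt{t_1/(2\pi D)} .$$

*Proof.* See Appendix A.4. ∎

**Theorem 3.6.**

(i) For each $\kappa>2\kappa_0/\pi$ and large $n$, a complex schedule with at most $\kappa\sqrt n$ steps reaches the tolerance in every unitarily invariant norm.

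(ii) For every $\kappa>0$, the singular values of the solution in Lemma 3.5 satisfy

$$\sigma_{\lceil\kappa\sqrt n\rceil}(X)\to\Gamma(\kappa):=\exp\Big(-\frac{\pi^2D\kappa^2}{4t_1}\Big).$$

(iii) In the spectral norm, $N_{\mathbb C}\sim\dfrac2\pi\kappa_0\sqrt n$.

*Proof.* (i) Define

$$\tau_*(\xi)=\min\Big\{t_1,\frac{L}{D\xi^2}\Big\},\qquad\text{so that}\qquad\frac1{2\pi}\int_{\mathbb R}\tau_*=\frac2\pi\kappa_0 .$$

Fix $\eta>0$. Start with one real shift $p_1$ of weight $\eta$, so large that $2M\eta p_1>L$. Since $M\le D$, its delay $\tau^{(1)}$ exceeds $\tau_*$ outside some interval $[-R,R]$.

The Poisson integrals

$$\frac1{2\pi}\int_{\mathbb R}\frac{2y}{y^2+(\xi-x)^2}\,\tau_*(x)\,dx$$

converge uniformly to $\tau_*(\xi)$ as $y\downarrow0$. Fix a small $y$ and replace the integral by a finite symmetric Riemann sum. This gives conjugate shifts $y\pm ix_s$ of total weight at most $2\kappa_0/\pi+\eta$. We can make their delay differ from $\tau_*$ on $[-R,R]$ by less than $\min_{[-R,R]}\tau^{(1)}$.

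The combined profile has $\tau>\tau_*$ everywhere and $D\mu\ge M\mu>L$. If $\tau(\xi)\le t_1$, then $\tau_*(\xi)<t_1$, and so $D\xi^2\tau(\xi)>L$. By compactness of $\mathbb R\cup\{\infty\}$, the right side of (2.4) is less than $\varepsilon$. Apply Theorem 2.4 with $\omega=n^{-1/4}$ and $\eta$ small.

(ii) Put $g_n(\kappa)=\sigma_{\lceil\kappa\sqrt n\rceil}(X)\le1$. We use (i) for every tolerance, together with Lemma 3.4 and the Eckart–Young theorem. In the spectral norm this gives $\limsup g_n(\kappa)\le\Gamma(\kappa)$ for every $\kappa>0$.

In the Frobenius norm it gives, for each $\eta>0$ and all sufficiently large fixed $R$,

$$\int_0^Rg_n^2\ge(1-\eta)\,h\|X\|_F^2\qquad\text{for large }n.$$

A direct calculation shows $\int_0^\infty\Gamma^2=\sqrt{t_1/(2\pi D)}$. Hence Lemma 3.5 yields

$$\liminf\int_0^Rg_n^2\ge(1-\eta)\int_0^\infty\Gamma^2 . \tag{3.1}$$

Suppose $g_n(\kappa)$ stayed below $\Gamma(\kappa)$ by a fixed amount along a subsequence. Since $g_n$ is nonincreasing and $\Gamma$ is continuous, there would be a fixed deficit on an interval to the right of $\kappa$. The reverse Fatou lemma would then contradict (3.1) for small $\eta$.

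(iii) If $k<\lceil\kappa\sqrt n\rceil$ with $\kappa<2\kappa_0/\pi$, then Lemma 3.4 and (ii) give

$$\frac{\|\mathcal FX\|}{\|X\|}\ge\sigma_{k+1}(X)\ge\Gamma(\kappa)-o(1).$$

Since $\Gamma(\kappa)>\varepsilon$, the tolerance is not reached. The upper bound is (i). ∎

**Remark.** The last argument uses only the rank of the iterate. It therefore also covers the spectral-norm error of ADI with two independent shift sequences, and of projection onto subspaces of dimension $k$. For $r_1\le1$, all eigenvalues of $A$ and $B$ are real, yet nonreal shifts are necessary to attain the bound.

## 4. Comparison with numerical experiments

We report no new experiments. Table 1 compares Corollary 3.2 at $\varepsilon=10^{-6}$ with the parameters that [7] found by exhaustive search.

**Table 1.** Asymptotic worst-case formulas and the results reported in [7].

| $r$ | $n$ | formula for $\alpha_*$ | reported $(\alpha,\omega)$ | formula for $N_{\rm stat}$ | reported steps |
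|---|---|---|---|---|---|
| 0.1 | 64 | 0.292 | (0.36, 0) | 47.3 | 38 |
| 0.1 | 128 | 0.207 | (0.22, 0) | 66.8 | 63 |
| 0.1 | 256 | 0.146 | (0.15, 0) | 94.5 | 90 |
| 1 | 64 | 0.929 | (0.97, 0.1) | 29.7 | 16 |
| 1 | 128 | 0.657 | (0.76, 0.1) | 42.1 | 21 |
| 1 | 256 | 0.465 | (0.54, 0.1) | 59.5 | 29 |

The reported runs use a particular right-hand side, so they need not attain the worst case. For $r=0.1$ the agreement becomes close as $n$ grows. For $r=1$ the reported counts show the square-root growth but are about half as large. We omit $r=0.01$, where $rn\le2.56$ and the asymptotic regime is not expected to apply.

The law also shows a limit of the GPR predictor in [7], which has zero prior mean and a kernel proportional to $\exp(-|n-n'|/(2\iota^2))$. Its prediction is a linear combination of translates of this kernel. Beyond the last training point it is therefore a multiple of $e^{-n/(2\iota^2)}$, and no fixed trained model can follow $n^{-1/2}$.

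This is visible in the reported results for $r=1$. At $n=512,1024,2048$, the predicted shifts are $0.3961,0.1654,0.0285$ and the counts are $40,92,534$. At $n=2048$, our formulas give $\alpha_*\approx0.164$ and a worst-case count of about $168$. A better target for regression is $\alpha\sqrt n$, which converges.

## 5. Conclusions

For fixed cell Péclet numbers and tolerance, the optimal worst-case GADI-AB count for (1.1) is asymptotic to $\kappa_*\sqrt n$ with stationary parameters and to $\kappa_0\sqrt n$ with varying real parameters. With complex parameters it is asymptotic to $(2/\pi)\kappa_0\sqrt n$ in the spectral norm. The optimal stationary relaxation tends to zero, but it cannot be set to zero when the two Péclet numbers differ.

Three questions remain. Our estimates are not uniform as $r_i\to0$ or $\varepsilon\to0$. Variable winds would require a replacement for Lemma A.1. Finally, for relaxed complex schedules we have proved the lower bound only in the spectral norm.

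## Appendix A. Proofs

For a function $g$ on $[-\pi,\pi]$, put $\hat g_j=\frac1{2\pi}\int g(\theta)e^{ij\theta}d\theta$ and $T_n(g)=(\hat g_{j-l})_{j,l=1}^n$. Then $K=T_n(a)$ and $\|T_n(g)\|\le\sup|g|$. We also use

$$\varrho=\frac{1-r}{1+r},\qquad N=n+1,\qquad\phi_\beta(z)=\frac\beta{\beta+z},\qquad\psi_\beta(z)=\frac z{\beta+z}.$$

### A.1. Functions of $K$ as Toeplitz matrices

**Lemma A.1.** If $f$ is rational without poles in the closed right half-plane, then

$$\|f(K)-T_n(f\circ a)\|\le\mathrm{const}\,\|f\circ a\|_{L^2},$$

where the constant depends only on $r$.

*Proof.* By Runge's theorem it suffices to treat polynomials. If $\varrho=0$, then $K$ is triangular and the difference vanishes. Otherwise let $\varphi_j$ be the Fourier coefficients of $f\circ a$.

Conjugation by $\operatorname{diag}(\varrho^{j/2})$ makes $K$ a symmetric, possibly complex, Toeplitz matrix. The same conjugation on $\mathbb Z$ shows that $\varrho^{j/2}\varphi_j$ is even in $j$. For the symmetric matrix, the boundary conditions are imposed by odd $2N$-periodic extension. This method of images gives

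$$f(K)_{jl}=\sum_{e\in\mathbb Z}\big[\gamma_{jl}(j-l+2eN)-\gamma_{jl}(j+l+2eN)\big],\qquad\gamma_{jl}(s)=\varrho^{(l-j+|s|)/2}\varphi_{|s|}.$$

The first term with $e=0$ is $\varphi_{j-l}$. In every other term the exponent of $\varrho$ is at least $(|e|-1)_+N+\min\{l,N-j\}$. Moreover, in each such term $|s|$ is an injective function of either index when the other is fixed. Its Frobenius norm is therefore at most

$$|\varrho|^{(|e|-1)_+N}\Big(\frac2{1-\varrho^2}\Big)^{1/2}\|\varphi\|_{\ell^2}.$$

Sum over $e$. ∎

Since $|a(\theta)|\ge\mathrm{const}\,|\theta|$, we have $\|\phi_\beta\circ a\|_{L^2}\to0$ as $\beta\to0$. Consequently

$$(f\phi_\beta)(K)=T_n((f\phi_\beta)\circ a)+o(1)\qquad(\beta\to0), \tag{A.1}$$

uniformly in $n$ and in rational $f$ bounded by a fixed constant on the right half-plane.

### A.2. Proof of Lemma 2.2

On the right half-plane $f=O(1)$ and $f'=O(h^{-2})$. By (2.3), $f(K+\delta I)-f(K)=O(\delta h^{-2})\to0$, so we may take $\delta=0$. Put $\beta_j=h^{(4-j)/5}$ for $0\le j\le3$, so that $h\ll\beta_0\ll\beta_1\ll\beta_2\ll\beta_3\ll1$.

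The identity $1-|(\bar\alpha-z)/(\alpha+z)|^2=4\operatorname{Re}\alpha\operatorname{Re}z/|\alpha+z|^2$ gives

$$|f(z)|\le|V(c_{\alpha_1}(z))|\exp\Big(-\operatorname{Re}\frac1z\,\sum_sJ_s\frac{2\operatorname{Re}\alpha_s\,|z|^2}{|\alpha_s+z|^2}\Big). \tag{A.2}$$

Together with (2.2), this has two consequences along any sequence:

- If $z\in\Delta$ and $|z|/h\to\infty$, then $\limsup|f(z)|\le W(\infty)e^{-m\mu}$.
- If $z=a(\theta)$ and $\theta/(th)\to\xi$, then $\limsup|f(z)|\le W(\xi)e^{-d\xi^2\tau(\xi)}$.

*High frequencies.* If $z/h$ stays bounded, then $\psi_{\beta_0}(z)\to0$. The first consequence and (2.3) thus give

$$\limsup\|(f\psi_{\beta_0})(K)\|\le W(\infty)e^{-m\mu}\le\Lambda(W). \tag{A.3}$$

*Low frequencies.* Fix $\eta>0$. Choose a smooth function $0\le\chi\le1$ that is compactly supported in $\{\tau>t\}$ and equals 1 on $\{\tau\ge t+\eta\}$. Put $\chi_n(\theta)=\chi(\theta/(th))$. Since $a(\theta)\in\Delta$, the two consequences show that $\limsup\sup|(1-\chi_n)\,f\circ a|$ is at most the expression $\Lambda(W)$ with $t+\eta$ in place of $t$. This expression tends to $\Lambda(W)$ as $\eta\to0$.

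For the remaining part, substitute $\theta=th\xi$. The $j$th Fourier coefficient of $\chi_n\,f\circ a$ takes the form

$$h\int g_n(\xi)\,e^{\Psi_{n,j}(\xi)/h}\,d\xi,\qquad\operatorname{Re}\Psi_{n,j}\le0,\qquad\Psi_{n,j}'(\xi)=i\Big(\frac{jt}{n}-\tau(\xi)\Big)+o(1).$$

Here $g_n$ is supported in $\operatorname{supp}\chi$. On this set, $g_n$, $\Psi'_{n,j}$, and their first two derivatives are bounded uniformly for $|j|<n$. Also $|\Psi'_{n,j}|$ is bounded away from zero, because $\tau>t$ there. Two integrations by parts bound the coefficient by $O(h^3)$. Therefore

$$\|T_n(\chi_n\,f\circ a)\|=O(nh^3)\to0 .$$

Finally, $|\phi_{\beta_3}|\le1$, and $\phi_{\beta_3}\circ a=1+o(1)$ on the support of $\chi_n$. Using (A.1) and letting $\eta\to0$, we obtain

$$\limsup\|(f\phi_{\beta_3})(K)\|\le\Lambda(W). \tag{A.4}$$

*Combining the two ranges.* Let $H=(K+K^*)/2$. For any vector $y$, put $y_\beta=(\beta I+K)^{-1}y$. Then

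$$\|y\|^2=\|\phi_\beta(K)y\|^2+\|\psi_\beta(K)y\|^2+2\beta\,y_\beta^*Hy_\beta . \tag{A.5}$$

The function $\beta\mapsto H^{1/2}y_\beta$ is the Laplace transform of $s\mapsto H^{1/2}e^{-sK}y$, whose squared $L^2$ norm is $\|y\|^2/2$. The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, by Hilbert's inequality. Hence $\int_0^\infty2y_\beta^*Hy_\beta\,d\beta\le\pi\|y\|^2$. For some $\beta\in[\beta_1,\beta_2]$, the last term of (A.5) is therefore at most $\pi\|y\|^2/\log(\beta_2/\beta_1)$.

Use this $\beta$ for $y=f(K)x$ with $\|x\|=1$. On the right half-plane,

$$|(1-\phi_{\beta_3})\phi_\beta|\le\beta_2/\beta_3,\qquad|(1-\psi_{\beta_0})\psi_\beta|\le\beta_0/\beta_1 .$$

Thus (A.3)–(A.5) give, uniformly in $x$,

$$\|y\|^2\le\Lambda(W)^2\big(\|\phi_\beta(K)x\|^2+\|\psi_\beta(K)x\|^2\big)+o(1)\le\Lambda(W)^2+o(1).$$

The last step is (A.5) applied to $x$. ∎

### A.3. Proof of Lemma 2.3

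Form a random set $\mathcal S$ by including each step $j$ independently with probability $\nu_j$. With $f_{\mathcal S}=\prod_{j\in\mathcal S}c_{\alpha_j}$,

$$\mathcal F(xy^T)=\mathbb E\Big[f_{\mathcal S}(A)x\,\big(f_{\mathcal S}(B^T)y\big)^T\Big]. \tag{A.6}$$

(i) Put $\tau_{\mathcal S}=h\sum_{j\in\mathcal S}2p_j/(p_j^2+\xi^2)$. This variable is uniformly bounded, has mean $\tau_n(\xi)$, and has variance at most $kh^2/\xi^2=O(h)$.

Let $\ell=n^{7/8}$ and $\theta_0=\pm th\xi$. Fix $\chi\in C_c^\infty(0,1)$ of unit $L^2$ norm, and define the wave packets

$$x^{(s)}_j=\ell^{-1/2}\chi\big((j-s)/\ell\big)e^{ij\theta_0},\qquad x=x^{(0)} .$$

We have $\|Kx\|=O(h)$, so $\phi_{\sqrt h}(K)x=x+o(1)$. The same holds for the Fourier multiplier $\phi_{\sqrt h}\circ a$. By (A.1), uniformly in $\mathcal S$,

$$f_{\mathcal S}(K+\delta I)x=T_n\big(f_{\mathcal S}(a+\delta)\big)x+o(1).$$

All but $o(1)$ of the Fourier mass of $x$ lies in $|\theta-\theta_0|\le(\log n)/\ell$. On this interval, (2.2) gives

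$$a(\theta)+\delta=\pm ih\xi+i(\theta-\theta_0)/t+dh^2\xi^2+o(1/n).$$

The logarithmic derivative of $f_{\mathcal S}$ at $\pm ih\xi$ is $-n\tau_{\mathcal S}$. Within distance $h\xi/2$ of that point, the second derivative of $\log f_{\mathcal S}$ is $O(k/h^2)$, uniformly in the positive shifts. Since $kh^{-2}\ell^{-2}\log^2n\to0$, Taylor's formula yields

$$f_{\mathcal S}(a(\theta)+\delta)=f_{\mathcal S}(\pm ih\xi)\,e^{-d\xi^2\tau_{\mathcal S}}\,e^{-i(\theta-\theta_0)n\tau_{\mathcal S}/t}\,(1+o(1)).$$

The last exponential translates the envelope by $n\tau_{\mathcal S}/t$ grid points. Rounding this distance to an integer costs $o(1)$.

By Chebyshev's inequality, $n|\tau_{\mathcal S}-\tau_n(\xi)|\le n^{13/16}=o(\ell)$ with probability $1-o(1)$. If $\tau<t$, the translated packet remains inside the grid. On this event, therefore,

$$f_{\mathcal S}(K+\delta I)x=f_{\mathcal S}(\pm ih\xi)\,e^{-d\xi^2\tau}\,x^{(n\tau_n(\xi)/t)}+o(1).$$

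Since $|f_{\mathcal S}(\pm ih\xi)|=1$, this proves the one-sided assertion.

For the two-sided assertion, use the plus sign for $A$ and the minus sign for $B^T$ in (A.6). The phases cancel, because $f_{\mathcal S}(ih\xi)f_{\mathcal S}(-ih\xi)=1$. So $\mathcal F(xy^T)$ equals $e^{-D\xi^2\tau}$ times a product of two vectors of norm $1+o(1)$, up to $o(1)$ in the nuclear norm. This proves the bound in every unitarily invariant norm.

(ii) Fix $\theta\ne0$, and put $z=a(\theta)$ and $x_j=n^{-1/2}e^{ij\theta}$. Then $\|(K+\delta I-zI)x\|=O(h)$. By the maximum principle,

$$\Big|\frac{f_{\mathcal S}(w)-f_{\mathcal S}(z)}{w-z}\Big|\le\frac2{\operatorname{Re}z}\qquad(\operatorname{Re}w\ge0).$$

Hence (2.3) gives $f_{\mathcal S}(K+\delta I)x=f_{\mathcal S}(z)x+o(1)$ uniformly. Choose such points $z_1,z_2$ for the two coefficients. By (A.6),

$$\|\mathcal F\|_u\ge|1-\nu+\nu c_\alpha(z_1)c_\alpha(z_2)|^k-o(1)\longrightarrow\exp\big(-\mu\operatorname{Re}(1/z_1+1/z_2)\big).$$

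Likewise $|c_\alpha(z_i)|^k\to\exp(-\mu\operatorname{Re}(1/z_i))$ when $\omega=0$. The infimum of $\operatorname{Re}(1/z_i)$ is $m_i$, which completes the proof. ∎

### A.4. Proof of Lemma 3.5

Take $C=b_1b_2^T$, where for each coefficient

$$b=\sqrt{2/r}\,(1-\varrho)^2\,(1,\varrho,\dots,\varrho^{n-1})^T .$$

*The spectral norm.* Extend a vector $w$ by zero. Summation by parts gives

$$(1-\varrho)\sum_{j\ge1}\varrho^{j-1}w_j=\sum_{j\ge1}\varrho^{j-1}(w_j-w_{j-1}).$$

Since $(1-\varrho)/(1+\varrho)=r$, the Cauchy–Schwarz inequality gives $|b^Tw|^2\le2\operatorname{Re}w^*Kw$. It follows that

$$\int_0^\infty\big|b^Te^{-s(K^T+\delta I)}w\big|^2ds\le\|w\|^2 .$$

Applying this to both sides of $X=\int_0^\infty e^{-sA}b_1b_2^Te^{-sB}ds$ proves $\|X\|\le1$.

*The resolvent.* For $\operatorname{Re}z\ge0$ and $z\ne0$, the equation

$$(1-r)\lambda^2-(2+z)\lambda+1+r=0$$

has no root on the unit circle, since $-z$ is not a value of $a$. By continuity from $z=\infty$, it has exactly one root $\lambda(z)$ in the open unit disc. This root is $O(1/z)$ at infinity, and near zero

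$$\log\lambda(z)=-tz+tdz^2+O(z^3). \tag{A.7}$$

Hence, for $z=\delta+i\zeta$ and large $n$, we have $|\lambda|^2\le(1+\gamma\zeta^2)^{-1}$ with a fixed $\gamma>0$.

The sequence

$$w_j=\Pi(z)(\lambda^j-\varrho^j),\qquad\Pi(z)=\sqrt t\,\Big(1-\frac{\varrho z}{2(1-\varrho)^2}\Big)^{-1},$$

satisfies $w_0=0$ and the recurrence defining $(zI+K)w=b$. If $\varrho=0$, it is the solution. Otherwise $\Pi=O((1+|\zeta|)^{-1})$, and the boundary condition at $N$ is restored by subtracting

$$w_N\,\frac{\tilde\lambda^j-\lambda^j}{\tilde\lambda^N-\lambda^N}=O\big(|w_N|\,|\varrho|^{N-j}\big),\qquad\tilde\lambda=\frac1{\varrho\lambda}.$$

Thus, for fixed $\eta>0$ and $\eta n\le j\le(1-\eta)n$, there is $\gamma'>0$ with

$$\big((zI+K)^{-1}b\big)_j=\Pi(z)\lambda(z)^j+O\Big(\frac{e^{-\gamma'n}}{1+|\zeta|}\Big). \tag{A.8}$$

*The Frobenius norm.* Insert (A.8) into

$$X=\frac1{2\pi}\int_{\mathbb R}(A+i\zeta I)^{-1}b_1b_2^T(B-i\zeta I)^{-1}d\zeta$$

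and substitute $\zeta=h\xi$. The error terms contribute an exponentially small amount. The main term is dominated by a multiple of $(1+\xi^2)^{-1}$, by the bound on $|\lambda|$ and Bernoulli's inequality.

Parametrize the entries by $s=jt_1/n$ and $y=(lt_2-jt_1)h$. By (A.7) and dominated convergence, uniformly for $(s,y)$ in compact subsets of $(0,t_1)\times\mathbb R$,

$$X_{jl}=\frac{h\sqrt{t_1t_2}}{2\pi}\int_{\mathbb R}e^{iy\xi-Ds\xi^2}d\xi+o(h).$$

Both indices stay in the range of (A.8), because $t_1\le t_2$. The index pairs have density $n^{3/2}/(t_1t_2)$ in the $(s,y)$ plane. Riemann summation over increasing compact sets and Plancherel's theorem now give

$$\liminf h\|X\|_F^2\ge\frac1{2\pi}\int_0^{t_1}\!\!\int_{\mathbb R}e^{-2Ds\xi^2}d\xi\,ds=\sqrt{\frac{t_1}{2\pi D}} .\qquad∎$$
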